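# Minimax f-divergence Analysis of Gaussian Mixture and Noisy Network Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to fit a generative model in the Pearson χ² divergence from the model to the target. We treat two generator classes with unbounded density ratios and assume that the target belongs to the class.

For mixtures of $k$ Gaussian laws with arbitrary means and covariances in a fixed dimension, the minimax χ² risk is $e^{\Theta(\sqrt k)}/n$, up to powers of $\log n$, once $n\ge e^{C\sqrt k}$. The squared Hellinger risk is at most $k/n$ up to logarithms. This result is a case of two-sided bounds for every finite convex $f$ with $f''(1)>0$ and polynomial growth.

For a fixed, sufficiently large ReLU architecture with bounded weights, uniform input of dimension $p$, output dimension above $p$ and Gaussian output noise $\sigma$, a small constant χ² error takes $\sigma^{-p}$ observations up to logarithms. Hellinger divergence needs only $O(\log(1/\sigma))$. The lower bounds hold for every estimator, including every GAN. The upper bounds add a rejection step to an estimator that is accurate in Hellinger divergence.

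**Keywords:** f-divergence, GAN, Gaussian mixture, generator, minimax rate, Pearson divergence.

## 1. Introduction

A generative adversarial network (GAN) [7] fits a generator by playing it against a discriminator. Its statistical analysis usually controls a distance defined by the discriminators [1] and then converts that distance into a classical divergence. Such bounds are known for the Kullback-Leibler (KL) divergence [20], for total variation and Hellinger divergence [13], and for the Jensen-Shannon divergence [18]. Hasan and Sang [8] allowed a general measuring function and added the Pearson χ² divergence. They closed by asking for lower bounds that establish optimality, and for a treatment of an arbitrary convex $f$.

The Pearson divergence limits how much a generator can amplify rare events. If $Q$ is the generated law and $\nu$ the target, the Cauchy-Schwarz inequality gives
$$Q(B)\le \nu(B)+\sqrt{\nu(B)\,d_{\chi^2}(Q\|\nu)}$$
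for every event $B$. A small Hellinger error gives no such protection, since it allows $Q(B)>0$ when $\nu(B)=0$.

For laws $Q$ and $\nu$ on $\mathbb R^d$ with densities $\rho_Q$ and $\rho$, let
$$d_f(Q\|\nu)=\int \rho\, f(\rho_Q/\rho)\,dx ,$$
with the usual extra term if $Q$ has a singular part. Let $\mathcal D$ be the set of convex $f:[0,\infty)\to[0,\infty)$ such that $f(1)=0$, $f''(1)$ exists and is positive, and $f$ grows at most polynomially. The choices $(\sqrt t-1)^2$, $t\log t-t+1$ and $(t-1)^2$ give $d_H^2$, $d_{KL}$ and $d_{\chi^2}$. Total variation is at most $d_H$, and $d_H^2$ is at most the $L^1$ distance.

The function $\psi_f(D)=e^{-D}f(e^D)$ is nondecreasing for $D>0$. Considering $t\le4$ and $t>4$ separately gives
$$f(t)\ge c_f(\sqrt t-1)^2\quad(t\ge0),\qquad f(t)\le C_f\,\psi_f(D)(\sqrt t-1)^2\quad(t\le e^D,\ D\ge2).\tag{1}$$

We observe $n\ge3$ independent points with law $\nu$. For a class $\mathcal P$ of targets, the minimax risk is
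$$R_n(f,\mathcal P)=\inf\Big\{r:\ \text{some estimator }\hat\nu\text{ has }\sup_{\nu\in\mathcal P}\mathbb P\big(d_f(\hat\nu\|\nu)>r\big)\le\tfrac14\Big\}.$$
Estimators may be randomized and may lie outside $\mathcal P$. A lower bound on $R_n$ therefore applies to the GAN estimator of [8] for every discriminator class, measuring function and generator sample size.

We consider two classes.

* $\mathcal M_{k,d}$ consists of the mixtures of at most $k$ nondegenerate Gaussian laws on $\mathbb R^d$. These are mixtures of $k$ affine generators with Gaussian input. The weights, means and covariances are unrestricted.
* $\mathcal N_\sigma$ consists of the laws of $g_\theta(Z)+\sigma\xi$, $\theta\in[-1,1]^W$. Here $Z$ is uniform on $[0,1]^p$, $\xi$ is an independent standard Gaussian vector in $\mathbb R^d$, and $\sigma\le1/2$ is known. We assume, for some $L\ge1$,
$$|g_\theta(z)-g_{\theta'}(z')|\le L\big(\|z-z'\|_\infty+\|\theta-\theta'\|_\infty\big).\tag{2}$$
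Every fixed network architecture with Lipschitz activations satisfies (2).

Earlier work does not determine the Pearson risk of these classes. Theorem 3.5 of [8] contains the uniform distance between $1-\rho_\theta/\rho$ and a transformed discriminator. For bounded discriminators this term is already infinite for two normal laws with different means. Gaussian mixtures can be learned from about $kd^2$ observations in total variation [2] and in Hellinger divergence [12]; see also [5]. For unit covariance and mixing laws supported in a ball of radius $M$, Jia, Polyanskiy and Wu [9] bound $d_{KL}$ by $C(M^2\vee d)\,d_H^2$ and $d_{\chi^2}$ by $e^{C(M^2\vee d)}d_H^2$.

The question is whether the number of parameters also governs the Pearson risk. We show that it does not.

* For fixed $d$ and $n\ge e^{C\sqrt k}$, the risk on $\mathcal M_{k,d}$ is $e^{\Theta(\sqrt k)}/n$ up to powers of $\log n$. Theorem 3.1 gives corresponding bounds for every $f\in\mathcal D$.
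* When $d$ grows, $e^{c\min(k,d)}$ observations are necessary (Theorem 3.2).
* For fixed, sufficiently large ReLU architectures with $d>p$, the sample size needed on $\mathcal N_\sigma$ is $\sigma^{-p}$ up to logarithms (Theorem 3.3). The bound that follows from [9] is $e^{C/\sigma^2}$.

The obstruction is a hole in the target density that is too narrow to be detected and deep enough to dominate the divergence. We prove that $k$ Gaussian components can hide a hole of mass about $e^{-\Lambda}$ and depth $e^{-D}$ with $D$ of order $k^2/\Lambda^3$, and that this order cannot be exceeded for $\log k\lesssim\Lambda\lesssim\sqrt k$. Such a hole affects the Pearson divergence when $D\gtrsim\Lambda$, which explains the exponent $\sqrt k$.

Section 2 proves the inequalities that we need. Section 3 derives the rates, and Section 4 lists the questions that remain.

## 2. Inequalities for the generator estimator

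We first bound the depth of a hole on a line. We then give two rules for discarding part of an estimated generator's output, and a lower bound for all estimators. Rejection has been used to improve GAN samples in practice [3]. Our rules depend only on the estimated generator and on its Hellinger accuracy.

Let $\gamma_v$ be the density of $N(0,v)$, and let $|B|$ be the Lebesgue measure of a set $B$.

**Definition 2.1** *A bump is a function $\exp\{H-(t-\mu)^2/(2v)\}$ on $\mathbb R$, where $v>0$ is called its variance. A function $u$ is flat if it is a finite sum $u(t)=\sum_jc_j e^{b_jt-a_jt^2}$ with $c_j>0$, $\sum_j c_j=1$, $0<a_j\le1/10$ and $|b_j|\le1/10$.*

A flat function lies between $0.8$ and $1.2$ on $[0,1]$.

The first lemma uses the heat-flow count of sign changes from Kalai, Moitra and Valiant [10]. Comparing with an oscillating background turns that count into a lower bound on approximation error. For equal variances, such lower bounds were obtained by other means in [14].

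**Lemma 2.1** *Let $u$ be flat, let $0<s\le1$, and let $\rho_*$ be a sum of $m\ge0$ bumps with variances at most $s^2$. If $0\le\alpha\le e^{-\omega^2s^2}$, then $\rho_*(t)-u(t)(1+\alpha\sin\omega t)$ changes sign at most $2m$ times.*

**Proof.** Each term of $u$ is a positive multiple of some $\gamma_v(t-\mu)$ with $v\ge5$. Put $v'=v-s^2\ge v/2$. The function
$$\gamma_v(t-\mu)e^{i\omega(t-\mu)}=e^{-\omega^2v/2}\gamma_v(t-\mu-i\omega v)$$
is the convolution of $\gamma_{s^2}$ with $e^{-\omega^2v/2}\gamma_{v'}(t-\mu-i\omega v)$. The latter has modulus
$$e^{\omega^2s^2v/(2v')}\gamma_{v'}(t-\mu)\le e^{\omega^2s^2}\gamma_{v'}(t-\mu).$$
Multiply by $e^{i\omega\mu}$, take imaginary parts and sum over the terms of $u$. This gives $u(t)(1+\alpha\sin\omega t)=(q*\gamma_{s^2})(t)$ with $q\ge0$ bounded.

We use the variation diminishing property of the Gaussian kernel [11, Chapter 5, Theorem 3.1]. If $F$ is bounded and Borel, and $\lambda$ is Lebesgue measure plus finitely many unit point masses, then $t\mapsto\int\gamma_v(t-y)F(y)\lambda(dy)$ has no more sign changes than $F$.

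Start from $-q$, which has no sign change, and run the heat flow up to total variance $s^2$. For each bump of $\rho_*$ with variance $v$, insert a point mass equal to its integral at its center at time $s^2-v$. An insertion alters $F$ at one point, so it adds at most two sign changes. The flow adds none, and it ends at $\rho_*-q*\gamma_{s^2}$. ∎

**Lemma 2.2** *There is an absolute constant $C_1$ with the following property. Let*
$$30\log(k+1)\le\Lambda\le30\sqrt k,\qquad D=C_1k^2/\Lambda^3.\tag{3}$$
*Let $u$ be flat and let $\rho$ be a sum of between $1$ and $k$ bumps. If the set $B=\{t\in[0,1]:|\rho(t)-u(t)|>e^{-\Lambda}\}$ has $|B|\le e^{-2\Lambda}$, then $\rho(0)\ge e^{-D}$.*

**Proof.** Write $\rho(0)=e^{-E}$. By (3), $\Lambda\ge20$ and $\Lambda\le30^4k^2/\Lambda^3$. We take $C_1\ge 4\cdot30^4$, so we may assume $E\ge4\Lambda$.

For a bump with parameters $H,\mu,v$, put $\ell(y)=\sqrt{2v(H-y)}$. The bump is below $e^{-2\Lambda}$ outside the interval
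$$I=[\mu-\ell(-2\Lambda),\ \mu+\ell(-2\Lambda)],$$
which we take to be empty if $H<-2\Lambda$. When $I$ is nonempty, the bound at $0$ gives $|\mu|\ge\ell(-E)\ge\ell(-4\Lambda)$. Hence $0\notin I$, and only bumps with $\mu>0$ have an interval that meets $[0,1]$. We split these into two groups.

*Low bumps, with $-2\Lambda\le H\le\Lambda$.* Here $\ell(-2\Lambda)/\ell(-4\Lambda)\le\sqrt{3/5}<4/5$ and $2(H+E)\ge E$. Therefore
$$I\subset[\mu/5,\,9\mu/5],\qquad v\le\mu^2/E.\tag{4}$$

*Tall bumps, with $H>\Lambda$.* Suppose that $I$ meets $[0,1/8]$. Write $\ell_4=\ell(-4\Lambda)$, $\ell_2=\ell(-2\Lambda)$ and $\ell_0=\ell(1)$. Then $\ell_0\ge\ell_2/2$ and $\ell_4\le1.3\,\ell_2$, so
$$\frac{\ell_2-\ell_0}{\ell_4-\ell_2}=\frac{2\Lambda+1}{2\Lambda}\cdot\frac{\ell_4+\ell_2}{\ell_2+\ell_0}<2 .$$
Since $\ell_4-\ell_2\le\mu-\ell_2\le1/8$, we get $0<\mu-\ell_0\le3/8$. On $[\mu-\ell_0,\mu+\ell_0]$ we have $\rho\ge e$, so the part of this interval inside $[0,1]$ lies in $B$. The interval cannot reach $1$, because $|B|<5/8$. Thus $2\ell_0\le|B|$ and $|I|\le2|B|$.

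Now consider the intervals $[r,2r]$ with $r=2^{-j}$ and $4\le j\le\Lambda$. There are at least $\Lambda/2$ of them. By (4), the interval $I$ of a low bump meets at most five. So one of them, $J=[r,2r]$, meets the intervals of only $m\le10k/\Lambda$ low bumps.

Let $\rho_*$ be the sum of these $m$ bumps. By (4) they have $\mu\le10r$, and their variances are at most $s^2$, where $s=10r/\sqrt E\le1$. Remove from $J$ the set $B$ and the intervals of the tall bumps. The removed measure is at most $(2k+1)e^{-2\Lambda}$, and on the rest of $J$,
$$|\rho_*-u|\le e^{-\Lambda}+ke^{-2\Lambda}\le2e^{-\Lambda}.\tag{5}$$

Take $\omega=2\pi(m+1)/r$ and $\alpha=e^{-\Lambda/2}$. The interval $J$ contains $2m+2$ windows on which $|\sin\omega t|\ge1/2$, with alternating signs. Each has length
$$\frac r{3(m+1)}\ge\frac{e^{-\Lambda}}{3(k+1)}>(2k+1)e^{-2\Lambda},$$
so each contains a point where (5) holds. Since $\alpha u/2>2e^{-\Lambda}$, the function $\rho_*-u(1+\alpha\sin\omega t)$ changes sign at least $2m+1$ times.

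Lemma 2.1 now forces $\alpha>e^{-\omega^2s^2}$, that is, $\Lambda/2<400\pi^2(m+1)^2/E$. Hence $E<8000(1+10k/\Lambda)^2/\Lambda$. This is at most $C_1k^2/\Lambda^3$ for a suitable absolute $C_1$. ∎

The next lemma turns Hellinger accuracy into a pointwise bound on the density ratio. From now on $\tilde\rho,\hat\rho,\rho$ denote the densities of $\tilde\nu,\hat\nu,\nu$.

**Lemma 2.3** *There is a constant $C_d$, depending only on $d$, with the following property. Let $\Lambda$ and $D$ satisfy (3), let $0<\varepsilon\le1/2$, and suppose that*
$$\eta:=C_d\,\big(k\log(1/\varepsilon)\big)^d\,e^{(3d+6)\Lambda}\,\varepsilon\le1/2 .$$
*From any $\tilde\nu\in\mathcal M_{k,d}$ one can construct a law $\hat\nu$ such that every $\nu\in\mathcal M_{k,d}$ with $d_H^2(\tilde\nu,\nu)\le\varepsilon$ satisfies*
$$\hat\rho\le2e^D\rho,\qquad d_H^2(\hat\nu,\nu)\le6\eta .$$

**Proof.** Write $\tilde\rho=\sum_i\tilde\rho_i$, where $\tilde\rho_i$ is a multiple of the $N(\mu_i,\Sigma_i)$ density. Put $z_i(x)=\Sigma_i^{-1/2}(x-\mu_i)$, $T=\sqrt{2\log(2d/\varepsilon)}$ and
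$$u=\sum_i\tilde\rho_i\,1\{\|z_i\|_\infty<T\}.$$
Then $\int(\tilde\rho-u)\le\varepsilon$, and so $\int(\sqrt u-\sqrt\rho)^2\le4\varepsilon$.

For each $i$ and each coordinate of $z_i$, take equally spaced level hyperplanes from $-T$ to $T$ with spacing at most $1/(10dT)$. This needs at most $22kd^2T^2$ hyperplanes. They cut $\mathbb R^d$ into at most $(1+22kd^2T^2)^d$ open convex cells.

Let $S$ be the union of the cells $K$ with $\int_Ku\ge e^{(3d+6)\Lambda}\varepsilon$, and set $\hat\rho=u1_S/\int_Su$. For a suitable $C_d$ we have $\varepsilon\le\eta$ and $\int_Su\ge1-\eta$. Therefore
$$d_H^2(\hat\nu,\tilde\nu)\le2-2\sqrt{1-\eta}\le2\eta,$$
and the triangle inequality gives $d_H^2(\hat\nu,\nu)\le6\eta$.

It remains to show that $\rho(x)\ge e^{-D}u(x)$ for $x$ in a cell $K\subset S$. Such a cell is bounded, and on it $u$ is the sum of a fixed set of the $\tilde\rho_i$. For such an $i$ and $y\in K\setminus\{x\}$, put $\Delta=z_i(y)-z_i(x)$. Then
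$$\tilde\rho_i(x+t(y-x))=\tilde\rho_i(x)\exp\{-t\,z_i(x)\cdot\Delta-t^2|\Delta|^2/2\},$$
with $|z_i(x)\cdot\Delta|\le1/10$ and $0<|\Delta|^2\le1/100$. Thus $t\mapsto u(x+t(y-x))/u(x)$ agrees on $[0,1]$ with a flat function. In particular $\sup_Ku\le2\inf_Ku$.

Let $B_K\subset K$ be the set where $|\rho-u|>e^{-\Lambda}u/2$. On it $(\sqrt\rho-\sqrt u)^2\ge e^{-2\Lambda}u/36$, so
$$\frac{|B_K|}{|K|}\le\frac{2\int_{B_K}u}{\int_Ku}\le288\,e^{-(3d+4)\Lambda}\le e^{-(3d+3)\Lambda}.$$
If $Y$ is uniform on $K$, then $\mathbb P(x+t(Y-x)\in B_K)\le t^{-d}|B_K|/|K|$. Splitting at $t=e^{-3\Lambda}$ gives
$$\mathbb E\,\big|\{t\in[0,1]:x+t(Y-x)\in B_K\}\big|\le2e^{-3\Lambda}<e^{-2\Lambda}.$$
Choose $y\ne x$ for which this measure is at most $e^{-2\Lambda}$. The function $t\mapsto\rho(x+t(y-x))/u(x)$ is a sum of at most $k$ bumps, and Lemma 2.2 applies to it. ∎

When the noise covariance is known, a different argument is available. It rests on the thin lower tail of a convex function of a log-concave vector, a principle studied in the Gaussian case in [16].

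**Lemma 2.4** *There is an absolute constant $C$ with the following property. Let $\tilde\nu=\tilde G*N(0,\sigma^2I_d)$, where $\tilde G$ has bounded support. Let $0<\varepsilon\le1/2$ and put*
$$r=(1+2\log(1/\varepsilon))^{-1/2},\qquad T=1+\sqrt d+\sqrt{2\log(1/\varepsilon)}.$$
*Suppose that the support of $\tilde G$ contains at most $k$ points at mutual distances at least $r\sigma/2$. Put $m=\min\{k,(1+4T/r)^d\}$ and assume $Ckm^2\varepsilon\le1$.*

*Then one can construct from $\tilde\nu$ a law $\hat\nu$ such that*
$$d_{\chi^2}(\hat\nu\|\nu)\le Ckm^2\varepsilon$$
*for every $\nu=G*N(0,\sigma^2I_d)$ with $d_H^2(\tilde\nu,\nu)\le\varepsilon$. The mixing law $G$ is arbitrary.*

**Proof.** By scaling take $\sigma=1$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Choose a maximal $r/2$-separated set $\{x_i\}$ in the support of $\tilde G$. Partition the support by nearest point and ignore null pieces.

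Let piece $i$ have mass $w_i$ and barycenter $\mu_i$, and let $\tilde\rho_i$ be its contribution to $\tilde\rho$. With $a_i(x)=w_i\gamma(x-\mu_i)$,
$$\tilde\rho_i(x)/a_i(x)=\mathbb E\exp\{U\cdot(x-\mu_i)-|U|^2/2\}$$
for a centered vector $U$ with $|U|\le r$. Jensen's inequality gives $\tilde\rho_i\ge a_i/2$. For $q=r^{-2}$ it also gives $\int a_i(\tilde\rho_i/a_i)^q\le w_ie^{(q-1)/2}$. By Markov's inequality and Gaussian concentration,
$$\int\tilde\rho_i\,1\{\tilde\rho_i>ea_i\}\le w_i\varepsilon,\qquad\int\tilde\rho_i\,1\{|x-x_i|>T\}\le w_i\varepsilon.\tag{6}$$

At any $x$, a volume comparison shows that at most $m$ indices have $|x-x_i|\le T$. The indices for which neither event in (6) occurs therefore contribute at most $em\max_ia_i(x)$ to $\tilde\rho(x)$. Put $A=2em$. Where $\tilde\rho>A\max_ia_i$, the remaining indices contribute more than half of $\tilde\rho$. Hence
$$\tilde\nu\big(\tilde\rho>A\max_ia_i\big)\le4\varepsilon .$$

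Let $K_i$ be the set where $i$ is the first index maximizing $a_j(x)$ and $\tilde\rho\le Aa_i$. These sets are disjoint. They are convex, because $\log(a_i/a_j)$ is affine and $\tilde\rho/a_i$ is convex. On $K_i$ we have $a_i/2\le\tilde\rho\le Aa_i$.

Let $S$ be the union of the $K_i$ with $\int_{K_i}a_i\ge1000A\varepsilon$, and let $\hat\nu$ be $\tilde\nu$ conditioned on $S$. Then
$$\beta:=\tilde\nu(S^c)\le4\varepsilon+1000kA^2\varepsilon,$$
which is at most $1/2$ if $C$ is large enough.

Fix $K_i\subset S$ and put $\varepsilon_i=\int_{K_i}(\sqrt\rho-\sqrt{\tilde\rho})^2$. The function $h=\log(\rho/a_i)$ is convex, since it is a log-Laplace transform plus an affine function. Marginals of log-concave functions are log-concave [17], so
$$F(t)=\int_{K_i\cap\{h\le t\}}a_i$$
is log-concave.

Put $t_0=-\log8$, $t_1=\log4A$ and $\Delta=t_1-t_0$. On $K_i$, we have $\rho\le\tilde\rho/4$ where $h\le t_0$, and $\rho\ge4\tilde\rho$ where $h>t_1$. Consequently
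$$F(t_0)\le8\varepsilon_i,\qquad F(t_1)\ge1000A\varepsilon-2\varepsilon\ge e^{\Delta+1}F(t_0).$$
Log-concavity gives $F(t)\le F(t_0)e^{(1+1/\Delta)(t-t_0)}$ for $t\le t_0$. Therefore
$$\int_{K_i\cap\{h\le t_0\}}a_ie^{-h}=e^{-t_0}F(t_0)+\int_{-\infty}^{t_0}e^{-t}F(t)\,dt\le64(1+\Delta)\varepsilon_i .$$

Where $h\le t_0$, we have $(\tilde\rho-\rho)^2/\rho\le A^2a_ie^{-h}$. Where $h>t_0$, we have $\tilde\rho\le8A\rho$, so $(\tilde\rho-\rho)^2/\rho\le32A(\sqrt\rho-\sqrt{\tilde\rho})^2$. Summing over $i$ gives
$$\int_S(\tilde\rho-\rho)^2/\rho\le C'A^2(\log A)\,\varepsilon .$$
Finally $\nu(S^c)\le2\beta+2\varepsilon$, so
$$1+d_{\chi^2}(\hat\nu\|\nu)=\frac{\int_S(\tilde\rho-\rho)^2/\rho+2(1-\beta)-\nu(S)}{(1-\beta)^2}\le(1+6\beta)\big(1+2\varepsilon+C'A^2(\log A)\varepsilon\big).$$
Since $\log A\le2k$, the lemma follows. ∎

All our lower bounds use the following inequality.

**Lemma 2.5** *Let $f\in\mathcal D$ and $b,D>0$. Let $\nu_0$ be any law, let $\nu_1,\dots,\nu_N\in\mathcal P$, and let $B_1,\dots,B_N$ be disjoint sets such that, for all $j\ge1$,*
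$$\nu_0(B_j)\ge b,\qquad\nu_j(B_j)\le\tfrac14be^{-D},\qquad d_H^2(\nu_0,\nu_j)\le\min\Big\{\frac1{100n},\frac{Nb}{32}\Big\}.$$
*Then $R_n(f,\mathcal P)\ge r_0:=\min\{c_fNb/32,\ b\,\psi_f(D)/4\}$. In particular, $R_n(\chi^2,\mathcal P)\ge1/64$ if*
$$\nu_0(B_j)\ge\frac1{2N},\qquad\nu_j(B_j)\le\frac1{32N^2},\qquad d_H^2(\nu_0,\nu_j)\le\frac1{100n}.\tag{7}$$

**Proof.** Let $Q$ be any law. If $Q(B_j)\ge b/4$, then data processing and $f\ge0$ give
$$d_f(Q\|\nu_j)\ge Q(B_j)\psi_f(D)\ge r_0 .$$
If $Q(B_j)<b/4$ for more than half of the indices, then $d_H^2(Q,\nu_0)\ge Nb/8$. In that case $d_H^2(Q,\nu_j)\ge Nb/32$ for every $j$, and (1) gives $d_f(Q\|\nu_j)\ge r_0$.

So every $Q$ has loss at least $r_0$ for at least half of the indices. For any estimator there is therefore a $j$ such that the event $d_f(\hat\nu\|\nu_j)\ge r_0$ has probability at least $1/2$ under $\nu_0^{\otimes n}$. The total variation distance between $\nu_0^{\otimes n}$ and $\nu_j^{\otimes n}$ is at most $\sqrt{n\,d_H^2(\nu_0,\nu_j)}\le1/10$. Under $\nu_j^{\otimes n}$ the event thus has probability at least $2/5$.

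For (7), take $b=1/(2N)$, $e^D=4N$ and $c_f=1$. ∎

## 3. Convergence rates in f-divergence

### 3.1. Hellinger divergence bound

The rejection rules need a preliminary estimator $\tilde\nu$. Any estimator with values in the class and a known Hellinger guarantee can serve, including a GAN. We use two published bounds for ρ-estimators, which are also defined by a min-max criterion.

**Proposition 3.1** *There is an absolute constant $C$ for which the following hold.*

*(a) [12] Let $\nu$ be a mixture of $k$ densities from a Hellinger-separable VC-subgraph class of index $V$. There is an estimator $\tilde\nu$, itself such a mixture, with $d_H^2(\tilde\nu,\nu)\le CkV\log(kn)/n$ with probability at least $1-n^{-2}$.*

*(b) [4] Suppose that a given set of $N$ laws contains one within squared Hellinger distance $1/n$ of $\nu$. There is an estimator $\tilde\nu$ in this set with $d_H^2(\tilde\nu,\nu)\le C\log(Nn)/n$ with probability at least $1-n^{-2}$.*

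Gaussian densities have $V=O(d^2)$, and $V=O(d)$ if the covariance is fixed.

For $\mathcal N_\sigma$, the laws indexed by $\theta$ and $\theta'$ satisfy $d_H^2\le L^2\|\theta-\theta'\|_\infty^2/(4\sigma^2)$. Part (b), applied to a grid of parameters, therefore gives
$$d_H^2(\tilde\nu,\nu)\le CW\log(Ln/\sigma)/n.\tag{8}$$

### 3.2. General f-divergence bounds for mixtures of generators

We first show that the order $k^2/\Lambda^3$ in Lemma 2.2 is attained. The geometric spacing used below goes back to Newman's rational approximation of $|x|$ [15].

**Lemma 3.1** *There is an absolute constant $\Lambda_0$ with the following property. For $\Lambda\ge\Lambda_0$ and $D\ge4\Lambda$, some sum $h$ of at most $6\Lambda^{3/2}D^{1/2}$ bumps satisfies:*

*(i) $h\le2$ on $\mathbb R$;*

*(ii) $|h(x)-1|\le e^{-\Lambda}$ for $3e^{-\Lambda}\le|x|\le e^\Lambda/4$;*

*(iii) $h(x)\le e^{-D/2}$ for $|x|\le e^{-\Lambda}/4$.*

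**Proof.** Define the even functions
$$G(x)=e^{-D(x-1)^2}+e^{-D(x+1)^2},\qquad G_0(x)=2e^{-D-Dx^2}(\cosh2Dx-1).$$
On $\mathbb R$ we have $0\le G_0\le G\le G_0+2e^{-D}$.

Put $a=\sqrt{\Lambda/D}\le1/2$. For $r>0$ and $|y|\le a$, let $\kappa=\cos2y\ge1-2a^2$. Since $|\cosh z-1|\le\frac12e^{|z|}\min(1,|z|)$,
$$|G_0(re^{iy})|\le\min(1,2Dr)\,e^{-D+2Dr-\kappa Dr^2}.\tag{9}$$
Split the integral at $r=1/4$ and use $1/\kappa-1\le4a^2$. This gives
$$\int_0^\infty|G_0(re^{iy})|\,\frac{dr}r\le CD^{-1/2}e^{4\Lambda}.$$
The range $1\le r\le1+D^{-1/2}$ alone shows that $I:=\int_0^\infty G_0(r)\,dr/r\ge cD^{-1/2}$.

We use the trapezoidal rule [19, Theorem 5.1]. Suppose that a function is analytic in the strip $|\operatorname{Im}s|<a$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M$ on each horizontal line. Then its trapezoidal sum with step $\tau$ differs from its integral by at most $2M/(e^{2\pi a/\tau}-1)$.

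Apply this to $s\mapsto G_0(|x|e^s)$ with $\tau=a/\Lambda=(\Lambda D)^{-1/2}$. For $x\ne0$ and $\Lambda_0$ large,
$$\Big|\frac\tau I\sum_{j\in\mathbb Z}G_0(xe^{j\tau})-1\Big|\le\frac{Ce^{4\Lambda}}{e^{2\pi\Lambda}-1}\le e^{-2\Lambda}.\tag{10}$$

Set
$$h(x)=\frac\tau I\sum_{|j|\tau\le\Lambda}G(xe^{j\tau}).$$
The sum has at most $3\Lambda/\tau$ terms, each made of two bumps. Replacing $G$ by $G_0$ changes $h$ by at most $C\Lambda\sqrt D\,e^{-D}\le e^{-2\Lambda}$. With (10), this proves (i).

In the range of (iii), every argument has modulus at most $1/4$. So $h\le C\Lambda\sqrt D\,e^{-9D/16}\le e^{-D/2}$.

In the range of (ii), the terms of (10) missing from $h$ have arguments of modulus $r\le1/4$ or $r\ge3$. By (9), $G_0(r)\le2Dre^{-9D/16}$ in the first case and $G_0(r)\le e^{-D}/r$ in the second. Summing two geometric series bounds their contribution by $CD^{3/2}e^{-9D/16}\le e^{-2\Lambda}$. The total error is at most $3e^{-2\Lambda}\le e^{-\Lambda}$. ∎

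For $f\in\mathcal D$ and $K>0$, define
$$\Lambda_f(K)=\sup\big\{\Lambda\in(0,\sqrt K]:\ \psi_f(K^2/\Lambda^3)\ge e^\Lambda\big\},\qquad\sup\emptyset=0 .$$
This quantity is nondecreasing in $K$.

**Theorem 3.1** *Fix $f\in\mathcal D$ and $d\ge1$. There are $c,C>0$, depending only on $f$ and $d$, such that for all $k\ge1$ and $n\ge3$,*
$$R_n(f,\mathcal M_{k,d})\ge c\min\Big\{1,\frac{e^{\Lambda_f(k/24)}}n\Big\}.\tag{11}$$
*Conversely, there is an estimator such that, for every $\nu\in\mathcal M_{k,d}$, with probability at least $1-n^{-2}$,*
$$d_f(\hat\nu\|\nu)\le(k+1)^C\,e^{C\Lambda_f(Ck)}\,\frac{(\log n)^{d+1}}n,\tag{12}$$
*provided that the right side of (12) is at most $1$.*

**Proof.** *Upper bound.* Let $K=k\max(900,\sqrt{2C_1})$ and
$$\Lambda=\min\big\{30\sqrt k,\ \max(\Lambda_f(K)+1,\ 30\log(k+1))\big\}.$$
Since $\log(k+1)\le\sqrt k$, this value is in the range (3). Let $D=C_1k^2/\Lambda^3$.

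If $\Lambda<30\sqrt k$, then $\Lambda_f(K)<\Lambda\le\sqrt K$, and so $\psi_f(2D)\le\psi_f(K^2/\Lambda^3)<e^\Lambda$. If $\Lambda=30\sqrt k$, then $D$ is a constant multiple of $\Lambda$, and polynomial growth gives $\psi_f(2D)\le e^{C\Lambda}$.

Take $\tilde\nu$ from Proposition 3.1(a), with $\varepsilon=Ck\log(kn)/n$, and apply Lemma 2.3. For $C$ large in (12), the proviso ensures that $\varepsilon\le1/2$ and $\eta\le1/2$. On the event $d_H^2(\tilde\nu,\nu)\le\varepsilon$ we have $\hat\rho\le e^{2D}\rho$. By (1),
$$d_f(\hat\nu\|\nu)\le6C_f\,\psi_f(2D)\,\eta .$$
This implies (12), because $\Lambda\le\Lambda_f(K)+1+30\log(k+1)$.

*Lower bound.* We describe the laws for $d=1$. For larger $d$, append independent standard Gaussian coordinates. Put $K=k/24$ and $\Lambda=\Lambda_f(K)$, and enlarge $\Lambda_0$ if necessary.

If $\Lambda<\Lambda_0$, it suffices to prove $R_n\ge c/n$. Take two normal laws with $d_H^2=1/(100n)$. Every $Q$ has squared Hellinger distance at least $1/(400n)$ from one of them, and the change of measure in Lemma 2.5 applies.

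Now let $\Lambda\ge\Lambda_0$ and $D_0=K^2/\Lambda^3\ge\Lambda$. By continuity, $\psi_f(D_0)\ge e^\Lambda$. Lemma 3.1 with $D=4D_0$ gives a function $h$ with at most $12K\le k-1$ bumps.

Divide $[0,1]$ into $N=\lceil2e^\Lambda\rceil$ equal intervals $B_j$ with midpoints $y_j$. Let $P_0=N(0,1)$, and let $P_j$ have density proportional to $\gamma_1(x)h(x-y_j)$. A product of bumps is a bump, so $P_j\in\mathcal M_{k-1,1}$. By (i) and (ii),
$$\int\gamma_1(x)\,|h(x-y_j)-1|\,dx\le4e^{-\Lambda},$$
and so the $L^1$ distance between $P_j$ and $P_0$ is at most $8e^{-\Lambda}$. By (iii), $P_j(B_j)\le0.8\,e^{-2D_0}/N$.

Put $w=\min\{1,e^\Lambda/(800n)\}$ and $b=w/(5N)$, and let
$$\nu_j=wP_j+(1-w)N(M,1),\qquad 0\le j\le N.$$
For $M$ large enough and $j\ge1$,
$$\nu_0(B_j)\ge b,\qquad\nu_j(B_j)\le5be^{-2D_0}\le\tfrac14be^{-D_0},\qquad d_H^2(\nu_0,\nu_j)\le8we^{-\Lambda}.$$
The last quantity is at most $\min\{1/(100n),Nb/32\}$. Since $Nb=w/5$ and $b\,\psi_f(D_0)\ge w/15$, Lemma 2.5 gives $R_n\ge cw$. ∎

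**Corollary 3.1** *Fix $d\ge1$. For $k\ge2$ the following hold, with constants that do not depend on $k$ or $n$.*

*(a) For the Pearson divergence, and for every $f\in\mathcal D$ with $f(t)\asymp t^\alpha$ as $t\to\infty$ for some $\alpha>1$,*
$$c\min\Big\{1,\frac{e^{c\sqrt k}}n\Big\}\le R_n(f,\mathcal M_{k,d})\le\frac{e^{C\sqrt k}(\log n)^{d+1}}n .$$
*The upper bound holds for $n\ge e^{C'\sqrt k}$.*

*(b) If $f\in\mathcal D$ and $\log(f(t)/t)\asymp(\log t)^a$ as $t\to\infty$, with $0<a\le1$, then (a) holds with $k^{2a/(1+3a)}$ in place of $\sqrt k$.*

*(c) For $d_{KL}(\hat\nu\|\nu)$, the risk is at least $c\min\{1,k^2/(n\log^3k)\}$. It is at most $k^C(\log n)^{d+1}/n$ for $n\ge k^{C'}$.*

**Proof.** If $\log\psi_f(D)\asymp D^a$, solving $(K^2/\Lambda^3)^a\asymp\Lambda$ gives $\Lambda_f(K)\asymp K^{2a/(1+3a)}$ for large $K$. This proves (b), and (a) is the case $a=1$. For KL we have $\psi_f(D)=D-1+e^{-D}$, so $e^{\Lambda_f(K)}\asymp K^2/\log^3K$. Bounded values of $k$ are absorbed in the constants. ∎

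**Remark 3.1** *Of the four divergences treated in [8], three can be made small on $\mathcal M_{k,d}$, for fixed $d$, with polynomially many observations in $k$. The Pearson divergence needs $e^{\Theta(\sqrt k)}$, even on the real line. By the Borel-Cantelli lemma, (12) also gives the almost sure rate $(\log n)^{d+1}/n$ for fixed $k$, with no condition on density ratios. The lower bound concerns the worst target at each $n$, so it does not conflict with asymptotic bounds for a fixed target.*

The restriction to fixed dimension in Corollary 3.1(a) cannot be removed. The next proof uses the hidden-direction mixtures that were introduced in [6] for computational lower bounds. Here they give a statistical lower bound.

**Theorem 3.2** *There are absolute constants $c,\ell_0>0$ such that $R_n(\chi^2,\mathcal M_{k,d})\ge1/64$ whenever $\ell=\min(k,d)\ge\ell_0$ and $n\le e^{c\ell}$.*

**Proof.** Let
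$$h(t)=\ell^{-1/2}\sum_{|j|\le\ell/4}\gamma_{1/100}\big(t-j\ell^{-1/2}\big),$$
which has at most $k$ terms. By Poisson summation, the same expression summed over all integers $j$ equals $1+O(e^{-\pi^2\ell/50})$, uniformly in $t$. For large $\ell$ we therefore have
$$h\le2\ \text{ on }\mathbb R,\qquad|h(t)-1|\le e^{-c_1\ell}\ \text{ for }|t|\le\sqrt\ell/8,\qquad h(t)\le e^{-3\ell}\ \text{ for }t\ge\sqrt\ell/2 .$$

Let $\nu_0=N(0,I_d)$. For $s\in\{-1,1\}^\ell$, let $d\nu_s/d\nu_0$ be proportional to $h(\ell^{-1/2}\sum_{i\le\ell}s_ix_i)$. Then $\nu_s\in\mathcal M_{k,d}$ and $d_H^2(\nu_0,\nu_s)\le e^{-c_2\ell}$.

The $N=2^\ell$ sets
$$B_s=\Big\{x:\ s_ix_i>0\text{ for all }i\le\ell,\ \ \sum_{i\le\ell}|x_i|\ge\ell/2\Big\}$$
are disjoint. By symmetry and the law of large numbers, $\nu_0(B_s)\ge1/(2N)$ for large $\ell$. Also $\nu_s(B_s)\le2e^{-3\ell}\le1/(32N^2)$. Thus (7) holds with $c=c_2/2$. ∎

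### 3.3. Pearson χ² divergence bounds for network generators

**Theorem 3.3** *(a) There is an absolute constant $C$ with the following property. Assume (2), and put*
$$k_n=\big(CL\sqrt{\log n}/\sigma\big)^p,\qquad m_n=\min\big\{k_n,\ (C\sqrt d\,\log n)^d\big\}.$$
*There is an estimator such that, for every $\nu\in\mathcal N_\sigma$, with probability at least $1-n^{-2}$,*
$$d_{\chi^2}(\hat\nu\|\nu)\le C\,k_n\,m_n^2\,\frac{W\log(Ln/\sigma)}n,\tag{13}$$
*provided that the right side is at most $1$.*

*(b) Let $d\ge p+1$. Let the generators be all fully connected ReLU networks of a given architecture with at least two hidden layers, each of width at least $3p$, and with weights and biases in $[-1,1]$. There are $c_p,\sigma_p>0$, depending only on $p$, such that $R_n(\chi^2,\mathcal N_\sigma)\ge1/64$ whenever*
$$\sigma\le\sigma_p\quad\text{and}\quad n\le c_p\big(\sigma\sqrt{\log(1/\sigma)}\big)^{-p}.$$

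**Proof.** (a) Apply Lemma 2.4 to the estimator in (8), with $\varepsilon\ge1/n$ equal to the right side of (8).

Divide $[0,1]^p$ into at most $(1+2L/(r\sigma))^p$ cubes of side less than $r\sigma/(2L)$. By (2), the image of each cube contains at most one point of an $r\sigma/2$-separated set. Since $1/r\le C\sqrt{\log n}$ and $T/r\le C\sqrt d\log n$, the lemma gives (13).

(b) For small $\sigma$, choose $\delta$ between $\delta_0=\sigma\sqrt{24p\log(1/\sigma)}$ and $2\delta_0$ such that $1/\delta$ is an integer. Divide $[0,1]^p$ into $N=\delta^{-p}$ cubes $Q_j$ of side $\delta$ with centers $y_j$. Define
$$g_0(z)=(z,0,\dots,0),\qquad g_j(z)=\big(z,\ ((p+2)\delta-\|z-y_j\|_1)_+,\ 0,\dots,0\big).$$
These maps belong to the class. The first hidden layer computes $z$ and the positive and negative parts of $z-y_j$. The second computes $z$ and the extra coordinate, and later layers copy these nonnegative values.

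Let $\nu_j$ be the law of $g_j(Z)+\sigma\xi$, and put $B_j=Q_j\times[-\delta,\delta]\times\mathbb R^{d-p-1}$. We check the three conditions of (7) for small $\sigma$.

Under $\nu_0$, given $Z\in Q_j$, the noise moves the point out of $B_j$ with probability at most $(p+1)\sigma/\delta\le1/2$. So $\nu_0(B_j)\ge1/(2N)$.

Under $\nu_j$, suppose that the first $p+1$ coordinates of $\sigma\xi$ have modulus at most $\delta/2$ and that the first $p$ output coordinates lie in $Q_j$. Then $\|Z-y_j\|_1\le p\delta$. Output coordinate $p+1$ is therefore at least $3\delta/2$, and the output is not in $B_j$. Hence
$$\nu_j(B_j)\le2(p+1)e^{-\delta^2/(8\sigma^2)}\le2(p+1)\sigma^{3p}\le\frac1{32N^2}.$$

Finally,
$$d_H^2(\nu_0,\nu_j)\le2\,\mathbb P\big(g_j(Z)\ne g_0(Z)\big)\le2\big(2(p+2)\delta\big)^p,$$
which is at most $1/(100n)$ in the stated range of $n$. Lemma 2.5 completes the proof. ∎

**Corollary 3.2** *Fix an architecture as in Theorem 3.3(b). For all sufficiently small $\sigma$, the least $n$ with $R_n(\chi^2,\mathcal N_\sigma)\le1/100$ lies between*
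$$c\,\sigma^{-p}\big(\log(1/\sigma)\big)^{-p/2}\quad\text{and}\quad\sigma^{-p}\big(\log(1/\sigma)\big)^{C},$$
*where $c$ and $C$ depend only on the architecture.*

Combining Lemma 2.4 with Proposition 3.1(a) also gives a polynomial bound for finite mixtures with known covariance.

**Corollary 3.3** *For mixtures of $k$ Gaussian laws on $\mathbb R^d$ with identity covariance and unrestricted means and weights, there is an estimator with*
$$d_{\chi^2}(\hat\nu\|\nu)\le Ck^4d\log(kn)/n$$
*with probability at least $1-n^{-2}$, provided that the right side is at most $1$. The constant $C$ is absolute.*

**Remark 3.2** *For a fixed architecture, (8) gives constant Hellinger accuracy from $O(\log(1/\sigma))$ observations. The KL comparison of [9] then gives constant KL accuracy from $\sigma^{-2}$ observations up to logarithms, whatever the value of $p$. By Corollary 3.2, the Pearson divergence requires about one observation in each region of the latent cube of diameter $\sigma$, although the number of weights is fixed. The Pearson comparison of [9] would give $e^{C/\sigma^2}$ observations in Corollary 3.2, and it would require bounded means in Corollary 3.3.*

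## 4. Conclusion

We have given lower and upper bounds in Pearson divergence for two correctly specified generator classes with unbounded density ratios. For Gaussian mixtures in fixed dimension the required sample size is $e^{\Theta(\sqrt k)}$. For a general $f\in\mathcal D$, the function $\Lambda_f$ plays the role of $\sqrt k$, up to polynomial factors in $k$. For the noisy ReLU generators of Theorem 3.3(b) the required sample size is $\sigma^{-p}$ up to logarithms. This answers the request of [8] for lower bounds on both classes, and its request for a general $f$ on the first.

Several questions remain. We have not identified the constant in front of $\sqrt k$, and we have no upper bound matching Theorem 3.2 when the dimension grows. Our estimators leave the generator class through the rejection step, and we make no claim about their computational cost. We do not know whether a GAN estimator without rejection can attain the same rates.
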